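\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}^2_T}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}_0}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Sel}{Sel}
\DeclareMathOperator{\sel}{sel}

\title{Neural Operators of Polynomial Size Can Play\\ Non-Convex Dynamic Stackelberg Games}
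\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alvarez, Ekren, Kratsios and Yang showed that the follower in a stochastic differential Stackelberg game can be replaced by a neural operator. Their theorem assumes a H\"older continuous best response, holds on compact sets of leader controls, and has no polynomial rate in general. We address all three restrictions. First, neural operators give uniformly $\eps$-optimal responses in every game with their Lipschitz data, even if best responses are discontinuous or do not exist. Second, for bounded actions, a neural operator with $\mathrm{poly}(1/\eps)$ parameters responds $\eps$-optimally to \emph{all} adapted leader controls at once. The diffusion may be controlled and degenerate. The operator combines pointwise layers with time integration, It\^o integration and their adjoints. It can be taken continuous if the follower's problem is convex or the leader's set is compact, with a size that does not depend on that set. The linear decoders used previously cannot reach a polynomial rate, even for a strongly convex follower.
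\end{abstract}

\section{Introduction}

A Stackelberg game is played in two moves. A leader commits to a strategy, and a follower who knows this commitment then optimizes. Such games model contracts, regulation and insurance. In the continuous-time stochastic version, both players steer a state
\begin{equation}\label{eq:state}
dX_t=f(X_t,u_t,v_t)\,dt+\sigma(X_t,u_t,v_t)\,dW_t ,
\end{equation}
where $u$ is the leader's control and $v$ is the follower's. Each adapted process $u$ presents the follower with a different control problem with random coefficients, and the leader must anticipate the solutions of all of them.

Alvarez, Ekren, Kratsios and Yang \cite{AEKY} proposed to represent these solutions by one neural operator. Their main result \cite[Theorem 7]{AEKY} states that if a H\"older continuous best-response map $U^\star$ exists, then attention-based neural operators approximate it uniformly on compact sets. They verify the hypothesis under strong convexity. Their rate \cite[Theorem 11]{AEKY} further assumes exponentially decaying coordinates for the controls and for their images under $U^\star$, and uses $\eps^{-O(\log(1/\eps))}$ attention values. They leave open the construction of games whose responses are efficiently approximable.

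This paper shows that, with suitable layers, every game with Lipschitz data and bounded actions has efficient responses. We measure a response by the follower's \emph{regret}, the excess of its cost over the optimal cost. Regret is the quantity in the definition of an approximate equilibrium in \cite[Theorem 8]{AEKY}. It makes sense when $U^\star$ does not exist, and under strong convexity it controls the distance to $U^\star$.

Our first result (Theorem~\ref{thm:all}) removes the continuity hypothesis. Uniformly small regret is attainable on a compact set exactly when the follower's optimal \emph{cost} is continuous there, and this is automatic under the standing assumptions of \cite{AEKY}. The result holds for their architecture as well as ours.

Our central result (Theorem~\ref{thm:poly}) gives a polynomial rate and removes compactness. If actions are bounded by $R$, then
\[
C(R/\eps)^{c(d+d_0+d_1)}
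\]
parameters suffice for regret $\eps$ against every leader control. Here $d,d_0,d_1$ are the dimensions of the state and the two actions, and $c$ is an absolute constant. The leader's control needs no regularity in time or in the Brownian path. For strongly convex followers this gives the norm estimate of \cite[Theorem 7]{AEKY} on a non-compact set and at a polynomial rate.

The rate is proved for a different architecture, which we call the It\^o neural operator. Proposition~\ref{prop:lower} shows that a change of architecture is necessary, and that for networks with bounded weights the exponent must grow linearly in $d_0$. We also recover the leader's optimistic and pessimistic values (Theorem~\ref{thm:value}).

\paragraph{Organization of Paper}
Sections~\ref{s:lit} and~\ref{s:prelim} cover earlier work and definitions. Section~\ref{s:main} states the results, Section~\ref{s:overview} outlines the argument, and Section~\ref{s:ex} gives examples. The lower bounds are proved in Appendix~\ref{a:counter} and everything else in Appendix~\ref{a:proofs}.

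\section{Related Literature}\label{s:lit}

\paragraph{Games and Control in Machine Learning}
The closest work is \cite{AEKY}. Later results treat linear-quadratic mean field games by neural operators \cite{FKY}, linear-quadratic mean-field Stackelberg games by deep FBSDE solvers \cite{YXW}, and the approximation of individual predictable processes \cite{KLS}. We know of no earlier neural-operator guarantee for general non-convex followers, or of one that is uniform over all bounded adapted controls.

\paragraph{Neural Operators}
Our layers have the form in \cite{KLL}: a pointwise activation applied to a sum of local and non-local linear terms. Regularity of the target alone does not give polynomial rates for the architectures studied in \cite{LS}. A standard remedy, which we follow, is to emulate a numerical scheme \cite{KLM}. Polynomial rates are known for structured families of BSDEs and 2BSDEs through associated PDEs \cite{FK,FKPR}. The envelope-neural operators of \cite{BSS} are close to ours in design, since they combine fixed linear operators with ReLU maxima. They approximate a fixed convex monotone semigroup acting on functions of the state, whereas our input is an arbitrary random coefficient and our output is a control. The limitation of linear decoders is studied in \cite{LMHM}.

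\paragraph{Borrowed Techniques}
We use the Hamiltonian of Peng's stochastic Hamilton--Jacobi--Bellman equation \cite{Peng}, and Krylov's method of shaking the coefficients and mollifying \cite{Kry}; see also \cite{JPR}. Pasting strategies along a partition of the probability space is the idea behind purification \cite{DWW} and behind continuous selections of decomposable sets \cite{BC}. Reading the partition from a short initial Brownian increment is a standard device in stochastic control. Breaking the follower's ties with a multiple of the leader's cost is Molodtsov's method; see \cite{LM}.

\section*{Notation}
We write $[M]=\{1,\dots,M\}$, $[x]_0^1=\min\{1,\max\{0,x\}\}$, $P:Q=\operatorname{tr}(P^\top Q)$ and $D=d+d_0+d_1$. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. The letter $c$ denotes absolute positive constants, and $C$ denotes constants depending only on $K,T,d,d_0,d_1$, with $K$ as in Assumption~\ref{ass}. Both may change between occurrences.

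\section{Preliminaries}\label{s:prelim}

\subsection{Predictable Processes}
Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented natural filtration $(\cF_t)$. Let $\cH(\R^k)$ be the Hilbert space of predictable $\R^k$-valued processes with $\|z\|^2=\E\int_0^T|z_t|^2dt<\infty$. On $\cH(\R)$ we use the bounded operators
\[
(\cI z)_t=\int_0^t z_s\,ds,\qquad (\cW_l z)_t=\int_0^t z_s\,dW^l_s\quad(l\in[d]),
\]
and their adjoints. The adjoints are given by conditional expectation and martingale representation:
\[
(\cI^*z)_t=\E\Big[\int_t^T z_s\,ds\,\Big|\,\cF_t\Big],\qquad
\int_0^T z_s\,ds=\E\int_0^T z_s\,ds+\sum_{l}\int_0^T(\cW_l^*z)_t\,dW^l_t .
\]
Set $\mathbb T=\{\mathrm{Id},\cI,\cI^*,\cW_l,\cW_l^*: l\in[d]\}$. These operators act coordinatewise on vectors and do not depend on the game.

\subsection{The Dynamic Stackelberg Game}
The leader chooses $u\in\cU_0=\cH(\R^{d_0})$. The follower chooses $v\in\cU_1$, the set of $A$-valued elements of $\cH(\R^{d_1})$, where $A$ is closed, convex and contains $0$. The state solves \eqref{eq:state} from a deterministic $X_0\in\R^d$. The leader ($i=0$) and follower ($i=1$) have costs
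\[
J_i(u,v)=\E\,\cC_i(u,v),\qquad \cC_i(u,v)=\int_0^T L_i(X_t,u_t,v_t)\,dt+g_i(X_T).
\]

\begin{assumption}[Regularity Conditions]\label{ass}
The maps $f,\sigma$ are $K$-Lipschitz. Each $F\in\{L_0,L_1,g_0,g_1\}$ satisfies $|F(z)-F(z')|\le K(1+|z|+|z'|)|z-z'|$. The point $X_0$ and the values of all six maps at the origin have norm at most $K$.
\end{assumption}

This assumption is in force throughout. The setting of \cite{AEKY} is the special case of $A=\R^{d_1}$ with non-negative, globally Lipschitz costs. Define
\[
J_1^\star(u)=\inf_{v\in\cU_1}J_1(u,v),\qquad \Reg(u,v)=J_1(u,v)-J_1^\star(u),
\]
and let $\cB_R=\{u\in\cU_0:|u_t|_\infty\le R\text{ a.e.}\}$. The set $\cB_R$ is not compact.

\subsection{Neural Operators}
An \emph{attentional neural operator} \cite[Definition 6]{AEKY} has the form
\[
u\mapsto\sum_{n=1}^N\operatorname{softmax}(F(\mathcal Eu))_n\sum_{q=1}^Q G_{n,q}(\mathcal Eu)\,s_{n,q}.
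\]
Here $\mathcal Eu$ lists finitely many coordinates of $u$ in an orthonormal basis, $F$ and $G$ are multilayer perceptrons, and the $s_{n,q}$ are basis elements. Its range lies in a linear space of dimension at most $NQ$.

\begin{definition}[It\^o Neural Operator]
An \emph{It\^o neural operator} (INO) is a finite composition of layers
\[
z\mapsto\Big(\operatorname{ReLU}\Big(\beta(t)+\sum_{\mathcal T\in\mathbb T}\Theta_{\mathcal T}(t)\,(\mathcal Tz)_t\Big)\Big)_{t\le T},
\]
with the activation omitted in the last layer. The vectors $\beta(t)$ and matrices $\Theta_{\mathcal T}(t)$ are deterministic and constant on the cells of one finite partition of $[0,T]$ into intervals. The \emph{size} is the total number of their entries, counted once per cell. An INO is \emph{$S$-tame} if the partition is uniform, the size is at most $S$, and all entries lie in $[-S,S]$. In a \emph{gated} INO, some neurons use the gate $\mathbf 1_{(0,\infty)}$ instead of ReLU.
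\end{definition}

Outputs are predictable by construction, and an INO without gates is globally Lipschitz on $\cU_0$. The operators in $\mathbb T$ are applied exactly, as the Fourier transform is in a Fourier neural operator. The size bounds the number of such applications but not the cost of evaluating them numerically.

\section{Main Results}\label{s:main}

\begin{theorem}[$\eps$-Optimal Responses Without Continuity]\label{thm:all}
Let $\cK\subset\cU_0$ be compact, and let $J_1^\star$ be finite on $\cK$. The following are equivalent.
\begin{enumerate}
\item[(a)] The restriction of $J_1^\star$ to $\cK$ is continuous.
\item[(b)] For every $\eps>0$ there is an INO $\hat U:\cU_0\to\cU_1$ with $\sup_{u\in\cK}\Reg(u,\hat U(u))\le\eps$.
\end{enumerate}
If $A=\R^{d_1}$, they are also equivalent to (b) with attentional neural operators in place of INOs.

Finiteness and (a) hold for every $\cK$ in each of these cases: $L_1$ and $g_1$ are non-negative and globally Lipschitz; $A$ is bounded; or $g_1\ge-K$ and $L_1(x,z,a)\ge\kappa|a|^2-K$ for some $\kappa>0$.
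\end{theorem}

The map $u\mapsto J_0(u,\hat U(u))$ is continuous, so it has a minimizer $\hat u$ on any non-empty compact $\cK$. The pair $(\hat u,\hat U)$ is then an $\eps$-Stackelberg equilibrium in the sense of \cite[Theorem 8(ii)]{AEKY}, and their H\"older assumption is not needed.

\subsection{Polynomial Rates Without Compactness}

\begin{theorem}[Efficient Responses to All Leader Controls]\label{thm:poly}
Let $R\ge1$, $A\subset\{|a|\le R\}$ and $\eps\in(0,1)$. With
\[
S=C(R/\eps)^{cD},
\]
there are operators from $\cU_0$ to $\cU_1$ as follows.
\begin{enumerate}
\item[(i)] An $S$-tame gated INO $\hat U$ with $\Reg(u,\hat U(u))\le\eps$ for every $u\in\cB_R$.
\item[(ii)] $S$-tame INOs $\hat U_1,\dots,\hat U_M$, where $M\le S$, with $\frac1M\sum_m\Reg(u,\hat U_m(u))\le\eps$ for every $u\in\cB_R$.
\item[(iii)] For each compact $\cK\subset\cB_R$, an INO $\hat U$ of size at most $S$ with $\Reg(u,\hat U(u))\le\eps$ for every $u\in\cK$.
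\item[(iv)] If $J_1(u,\cdot)$ is convex for each $u\in\cB_R$, an $S$-tame INO $\hat U$ with $\Reg(u,\hat U(u))\le\eps$ for every $u\in\cB_R$. If also $\Reg(u,v)\ge\kappa\|v-U^\star(u)\|^2$ on $\cB_R\times\cU_1$, then
\[
\sup_{u\in\cB_R}\|\hat U(u)-U^\star(u)\|\le\sqrt{\eps/\kappa}.
\]
\end{enumerate}
\end{theorem}

Only (i) uses gates. In (iii) the weights depend on $\cK$ but the size does not. The growth condition in (iv) holds whenever $J_1(u,\cdot)$ is $2\kappa$-strongly convex. The bound on the actions can be replaced by a moment bound.

\begin{corollary}[Unbounded Actions]\label{cor:Lp}
Let $A$ be possibly unbounded, $p>2$, $\mu<\infty$ and $\cB\subset\cU_0$. Suppose that each $u\in\cB$ has $\E\int_0^T|u_t|^pdt\le\mu$, and that $J_1(u,\cdot)$ has a minimizing sequence obeying the same bound. Then (i)--(iv) hold with $\cB$ in place of $\cB_R$ and $S=C'\eps^{-c_pD}$. Here $c_p$ depends only on $p$, and $C'$ depends on $p,\mu,K,T$ and the dimensions.
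\end{corollary}

\subsection{The Leader's Value}
If the follower has several nearly optimal responses, the leader's value depends on how ties are broken. For $r>0$ put
\[
\cV^-_r=\inf_{u\in\cK}\ \inf_{v:\,\Reg(u,v)\le r}J_0(u,v),\qquad
\cV^+_r=\inf_{u\in\cK}\ \sup_{v:\,\Reg(u,v)\le r}J_0(u,v).
\]
We call the monotone limits $\cV^\mp=\lim_{r\downarrow0}\cV_r^\mp$ the optimistic and pessimistic values.

\begin{theorem}[Both Values Are Recovered]\label{thm:value}
In the setting of Theorem~\ref{thm:poly}(iii), with $\cK$ non-empty, there are INOs $\hat U^\pm$ of size at most $C(R/\eps)^{cD}$ and regret at most $\eps'=CR^2\eps$ on $\cK$ such that
\[
\cV^-_{\eps'}\le\min_{u\in\cK}J_0(u,\hat U^-(u))\le\cV^-_{\eps^2}+2\eps,\qquad
\cV^+_{\eps^2}-2\eps\le\min_{u\in\cK}J_0(u,\hat U^+(u))\le\cV^+_{\eps'}.
\]
In particular, the two minima converge to $\cV^-$ and $\cV^+$ as $\eps\downarrow0$.
\end{theorem}

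\subsection{Lower Bounds}

\begin{proposition}\label{prop:lower}
Let $T=1$ and $A=[-1,1]$.
\begin{enumerate}
\item[(i)] There are a game with a strongly convex follower and Lipschitz $U^\star$, and a compact $\cK\subset\cB_1$, with the following property. For all small $\eps$, every attentional neural operator with $\sup_{\cK}\|\hat U-U^\star\|\le\eps$ has $NQ\ge\exp(c\log^2(1/\eps))$, whatever its activation and basis.
\item[(ii)] For each $d_0$ and all small $\eps$, there is a game with a convex follower, $d=d_1=1$ and $K=2$, in which every $S$-tame INO with regret at most $\eps$ on $\cB_1$ has $S\ge\eps^{-d_0/3}$.
\end{enumerate}
\end{proposition}

Part (i) and Theorem~\ref{thm:poly}(iv) separate the two architectures superpolynomially. Part (ii) shows that the exponent $cD$ in Theorem~\ref{thm:poly}(iv) cannot be replaced by $o(D)$.

\section{Overview of Proof for Theorem~\ref{thm:poly}}\label{s:overview}

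The network runs dynamic programming with time step $h$ on a spatial grid. Its channels hold the random values $V_k(x)$ at the grid points. There are two obstacles.

First, the leader may oscillate arbitrarily fast within a time step, so the follower cannot use constant actions on that step. We instead give the follower finitely many candidate \emph{processes}. Each nearly minimizes, at every instant, a Hamiltonian built from a mollification of $V_{k+1}$. To see that these candidates suffice, we must bound the correlation between the Hessian of the mollified value and the squared increment of the state. This error need not be $o(h)$ on any given step. However, the mollified value along any trajectory is a bounded approximate submartingale, so its conditional variances are small on average (Lemma~\ref{lem:var}). This estimate takes the place of all regularity assumptions on $u$.

Second, minimizers jump. We use a ReLU selector with a seed $m\in[M]$, which makes an exact choice for all but a few seeds (Lemma~\ref{lem:sel}). The backward pass tries every seed for its candidates, so its tables do not depend on the seed of the forward pass. A union bound over the tables then gives (ii). Gates give (i), and averaging the outputs gives (iv). For (iii), we read the seed from $W_{t_*}$ at a small time $t_*$. On a compact set of controls, the cost is almost independent of this variable.

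\section{Examples of Stackelberg Games}\label{s:ex}

\begin{example}[No Continuous Best Response]
Let $T=1$, $f=\sigma=0$, $g_1=0$, $A=[-1,1]$ and $L_1(x,z,a)=2-a^2+za$. The best response to a constant control $z\in[-1,1]\setminus\{0\}$ is $-\operatorname{sign}z$, so the hypothesis of \cite[Theorem 7]{AEKY} fails on the compact set of constants in $[-1,1]$. Moreover, every continuous rule $z\mapsto a(z)$ has a fixed point, where its regret is $1+|z|$. Theorem~\ref{thm:poly}(iii) still gives a continuous operator with regret $\eps$, by pasting actions along events.
\end{example}

\begin{example}[No Best Response]
Let $dX=(u+v)\,dt$, $X_0=0$, $A=[-1,1]$, $g_1=0$ and $L_1=x^2+1-a^2$. Rapid switching between $\pm1$ shows that $J_1^\star(0)=0$. This value is not attained, since that would require both $X=0$ and $|v|=1$. Theorems~\ref{thm:all} and \ref{thm:poly}(i)--(iii) apply.
\end{example}

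\begin{example}[Linear-Quadratic Games]
Take affine $f,\sigma$ and positive semidefinite quadratic forms $L_1,g_1$ with $L_1\ge\kappa|a|^2$. Then $J_1(u,\cdot)$ is $2\kappa$-strongly convex. Theorem~\ref{thm:all} applies for any $A$. For bounded $A$, Theorem~\ref{thm:poly}(iv) approximates $U^\star$ in norm on all of $\cB_R$.
\end{example}

\section{Conclusion}
A neural operator can play the follower's role without any regularity of the best-response map. With bounded actions and layers adapted to the Brownian filtration, polynomial size suffices regardless of the size of the leader's strategy set.

\subsection*{Future Research}
Our results concern representation, not training. The constant $c$ in our proof is large, and we have not optimized it. We do not know whether one INO without gates can serve on all of $\cB_R$ when the follower is non-convex.

\appendix

\section{Counterexamples}\label{a:counter}

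\begin{proof}[Proof of Proposition~\ref{prop:lower}]
In both parts $f=\sigma=0$, $X_0=0$ and $L_0=g_0=g_1=0$.

(i) Let $\phi(y,r)=r^2\sin(y/r)$ on $[-1,1]\times[0,1]$, with $\phi(y,0)=0$. Its partial derivatives are bounded by $3$. Extend it to $\R^2$ by projecting onto this rectangle, and let $L_1(x,z,a)=(a-\phi(z))^2$. Then $U^\star(u)_t=\phi(u_t)$ and $\Reg(u,v)=\|v-U^\star(u)\|^2$.

Choose deterministic functions $\xi_1,\xi_2,\dots$ on $[0,1]$ that are independent and uniform on $[-1,1]$ under Lebesgue measure. Let
\[
\cK=\Big\{\Big(\sum_{i\ge1}\beta_i\xi_i,\ r\Big):|\beta_i|\le2^{-i},\ r\in[0,1]\Big\}.
\]
This is a compact subset of $\cB_1$. Fix $n$ and put $r=4^{-n}/\pi$. For $k\in[2^n]^n$, the control $u^k=(4^{-n}\sum_{i\le n}k_i\xi_i,\,r)$ lies in $\cK$. The responses
\[
U^\star(u^k)=r^2\sin\Big(\pi\sum_{i\le n}k_i\xi_i\Big)
\]
are pairwise orthogonal, with squared norm $r^4/2$. Suppose that $\eps\le r^2/2$ and that each response is within $\eps$ of a subspace $E$. Then each keeps at least half of its squared norm when projected onto $E$. Bessel's inequality, summed over an orthonormal basis of $E$, gives $\dim E\ge2^{n^2-1}$. Take the largest $n$ with $\eps\le16^{-n}/(2\pi^2)$.

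(ii) This is the classical entropy count. Let $L_1(x,z,a)=|a-\phi(z)|$, where $\phi:\R^{d_0}\to[0,1]$ is $1$-Lipschitz. For a constant control $z$, the regret of $v$ is $\E\int_0^1|v_t-\phi(z)|dt$. Choose at least $(4\eps)^{-d_0}$ points of $[-1,1]^{d_0}$ that are $8\eps$-separated. For each subset of these points, let $\phi$ be the sum of the cones $(4\eps-|z-z_i|)_+$ centred at its members. Operators with regret at most $\eps$ for two different subsets are at distance at least $2\eps$ in the metric $\sup_{z\in[-1,1]^{d_0}}\|\hat U(z)-\hat U'(z)\|$.

An $S$-tame INO has at most $(S+1)^{S+2}$ possible shapes, meaning its depth, widths and number of cells. It has at most $S$ layers, each $CS^2$-Lipschitz. Hence changing all entries by at most $\omega$ changes the output at these inputs by at most $(CS)^{cS}\omega$. The $S$-tame INOs are therefore covered by $\exp(C S^2\log(CS)+CS\log(1/\eps))$ sets of diameter at most $\eps$. If all our games admit such an INO, then
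\[
(4\eps)^{-d_0}\le CS^2\log(CS)+CS\log(1/\eps).
\]
This fails for $S=\eps^{-d_0/3}$ when $\eps$ is small.
\end{proof}

\section{Proofs}\label{a:proofs}

\subsection{Stability and Normalization}

The Burkholder--Davis--Gundy (BDG) and Gr\"onwall inequalities give
\[
\E\sup_t|X^{u,v}_t|^2\le C(1+\|u\|^2+\|v\|^2),\qquad
\E\sup_t|X^{u,v}_t-X_t^{u',v'}|^2\le C(\|u-u'\|^2+\|v-v'\|^2).
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:stab}
\E|\cC_i(u,v)-\cC_i(u',v')|\le C(1+\|u\|+\|v\|+\|u'\|+\|v'\|)(\|u-u'\|+\|v-v'\|).
\end{equation}
For globally Lipschitz costs, the first bracket can be replaced by a constant.

Call a game \emph{normalized} if $X_0=0$, $A\subset\{|a|\le1\}$, and $f,\sigma,L_1,g_1$ are $\Z^d$-periodic in $x$, bounded by $C$ and $C$-Lipschitz on $\R^d\times[-1,1]^{d_0}\times A$. For such games we drop the subscript $1$.

\begin{lemma}\label{lem:norm}
In the setting of Theorem~\ref{thm:poly}, there are $\rho\in[R,CR^3/\eps]$ and a normalized game with action set $A/R$ such that
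\[
|J_1(Ru,Rv)-\rho^2J(u,v)|\le\eps
\]
for all $u\in\cB_1$ and all $(A/R)$-valued controls $v$.
\end{lemma}

\begin{proof}
Let $\chi$ be the $4\rho$-periodic triangle wave that equals the identity on $[-\rho,\rho]$, applied coordinatewise. It is $1$-Lipschitz, with $|\chi(x)|\le|x|$ and $|\chi|_\infty\le\rho$. Replace $x$ by $\chi(x)$ in all coefficients. For the controls in question, both the old and new states satisfy $\E\sup_t|X_t|^4\le CR^4$. They coincide unless the old state leaves $(-\rho,\rho)^d$, which has probability at most $CR^2/\rho^2$. By Cauchy--Schwarz, the costs differ by at most $CR^3/\rho$. Choose $\rho=CR^3/\eps$ so that this is at most $\eps$.

Now substitute $x=X_0+4\rho x'$, divide both actions by $R$, and divide the costs by $\rho^2$. The new drift is $f(\chi(X_0+4\rho x'),Rz,Ra)/(4\rho)$, and the new running cost is $L_1(\chi(X_0+4\rho x'),Rz,Ra)/\rho^2$. The other two coefficients are analogous. Since $\rho\ge R\ge1$, Assumption~\ref{ass} gives the required bounds.
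\end{proof}

\subsection{Programs and Selectors}

A \emph{program} is a finite list of scalar processes that begins with the coordinates of $u$. Each later entry is one of the following:
\begin{itemize}
\item an affine combination of earlier entries, with deterministic step-function coefficients;
\item the ReLU of an earlier entry, or its gate if the program is gated;
\item the image of an earlier entry under an operator in $\mathbb T$.
\end{itemize}
A program of length $P$ with $k$ time cells is an INO of size at most $CkP^3$. To see this, use one layer per entry and carry earlier entries forward by $z=\operatorname{ReLU}(z)-\operatorname{ReLU}(-z)$. Up to sign, the weights are $0$, $1$ or coefficients of the program. Binary minima and maxima, absolute values and clipping each take $O(1)$ entries.

For $s\in\R^N$, a tolerance $\tau>0$ and a seed $m\in[M]$, set $r_0=0$ and
\[
\mu_i=\min_{l\le i}s_l,\qquad r_i=\big[m-M(\mu_i-\mu_N)/\tau\big]_0^1 \quad(i\in[N]).
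\]
Define
\[
\Sel^{\tau,M}_m(s)=(r_i-r_{i-1})_{i\in[N]},\qquad \sel_m^{\tau,M}(s)=\min\{i:r_i>0\}.
\]

\begin{lemma}[Seeded Selector]\label{lem:sel}
\begin{enumerate}
\item[(a)] $\Sel^{\tau,M}_m(s)$ is a probability vector. Its support contains $\sel^{\tau,M}_m(s)$, and every $i$ in its support has $s_i<\min s+\tau$.
\item[(b)] For each $s$, it is the unit vector at $\sel^{\tau,M}_m(s)$ for all but at most $N$ seeds $m$.
\item[(c)] It is computed from $s$ by $O(N)$ entries. With gates, so is the unit vector at $\sel_m^{\tau,M}(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $r_i$ are non-decreasing and $r_N=1$. If $r_i>r_{i-1}$, then $i=1$ or $\mu_i<\mu_{i-1}$, so $s_i=\mu_i$. Also $r_i>0$ forces $\mu_i-\mu_N<\tau$. This proves (a). For each $i$, at most one integer $m$ gives $r_i\in(0,1)$, which proves (b). The formulas prove (c), with $[\cdot]_0^1$ replaced by the gate for the second claim.
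\end{proof}

The selector also approximates functions. Let $(z_i)$ be a finite $\omega$-net of a set $\mathcal D$ in the maximum norm, with $z_i\in\mathcal D$. For $F$ defined on $\mathcal D$, put
\begin{equation}\label{eq:hat}
\hat F(z)=\sum_i\Sel_1^{\omega,1}\big((|z-z_l|_\infty)_l\big)_i\,F(z_i).
\end{equation}
For $z\in\mathcal D$, this is a convex combination of values of $F$ at points within $2\omega$ of $z$.

\subsection{The Backward Pass}\label{a:back}

Until the end of Appendix~\ref{a:net}, fix a normalized game, a control $u\in\cB_1$, and $\delta\le1/2$ with $1/\delta$ an integer. No constant depends on $u$ or $\delta$. Set
\[
n+1=\lceil T\rceil\delta^{-14},\qquad h=\frac T{n+1},\qquad \eta=\delta^{16},\qquad\tau=\delta h .
\]
Then $\sqrt h\le\delta^7$ and $\eta\le C\delta^2h$. Write $t_k=kh$, $I_k=(t_k,t_{k+1}]$ and $\E_k=\E[\,\cdot\,|\cF_{t_k}]$. The scheme stops at $t_n=T-h$; the last interval $I_n$ will serve as memory.

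Let $\Lambda=\eta\Z^d$, and let $\lfloor\cdot\rfloor$ round down to $\Lambda$ coordinatewise. Put
\[
\mathsf N=\Lambda\cap[-3\delta,3\delta]^d,\qquad\mathsf E=\Lambda\cap[-1,1]^d .
\]
Let $A_\delta\subset A$ be a $\delta$-net containing $0$ with $|A_\delta|\le C\delta^{-d_1}$, and let $M_0=\lceil|A_\delta|/\tau\rceil$. Let $\theta=\delta^{-d}\theta_1(\cdot/\delta)$, where $\theta_1$ is a fixed smooth probability density supported in $[-1,1]^d$.

Obtain $\hat f,\hat\sigma,\hat L$ by applying \eqref{eq:hat} in the action variables, with $\mathcal D=[-1,1]^{d_0}\times A$ and $\omega=\delta$. These maps are periodic in $x$, bounded by $C$, and within $C\delta$ of $f,\sigma,L$. For $y\in\Lambda$ and an $A$-valued control $v$, put
\[
\Delta_k(y,v)=\int_{I_k}\hat f(y,u_t,v_t)\,dt+\int_{I_k}\hat\sigma(y,u_t,v_t)\,dW_t,\qquad
\ell_k(y,v)=\int_{I_k}\hat L(y,u_t,v_t)\,dt .
\]
By BDG, $\E_k|\Delta_k|^p\le Ch^{p/2}$ for $1\le p\le6$. We will substitute countably-valued $\cF_{t_k}$-measurable choices of $y$ and $v$ in these expressions, which is legitimate by locality of the integrals. Let $B=\sup|g|+T\sup|L|$.

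We construct periodic, $\cF_{t_k}$-measurable random functions $V_k:\Lambda\to[-B,B]$, starting from $V_n=g$. To each we attach
\[
\varphi_k=\theta*V_k(\lfloor\cdot\rfloor),\qquad\psi_k=\theta*\varphi_k .
\]
Their derivatives of order $p\le3$ are bounded by $C\delta^{-p}$. Given $V_{k+1}$, define $V_k$ in three steps.

\paragraph{Step 1 - Hamiltonians}
For $y\in\Lambda$ and $t\in I_k$, let
\[
P^y_t=\E[\nabla\psi_{k+1}(y)|\cF_t],\qquad dP^y_t=Z^y_t\,dW_t,\qquad\Gamma^y_k=\E_k\nabla^2\psi_{k+1}(y).
\]
It\^o's isometry gives $\E_k\int_{I_k}|Z_t^y|^2dt\le C\delta^{-2}$. With coefficients evaluated at $(y,u_t,a)$, set
\[
H^y_t(a)=\hat L+P^y_t\cdot\hat f+Z^y_t:\hat\sigma+\tfrac12\Gamma_k^y:\hat\sigma\hat\sigma^\top .
\]
Clip each entry of $Z^y_t$ to $[-b,b]$, where $b=\delta^{-3}/h$. This changes $H^y_t$ by at most $C|Z_t^y|^2/b$. What remains is a sum of at most $C$ monomials, each with at most three factors bounded by $Cb$. Approximate these monomials by \eqref{eq:hat} to total error $\delta$; nets with $C\delta^{-c}$ points suffice. The result $\hat H^y_t(a)$ satisfies
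\begin{equation}\label{eq:Hhat}
\E_k\int_{I_k}\max_{a\in A_\delta}|\hat H_t^y(a)-H_t^y(a)|\,dt\le\delta h+C\delta^{-2}/b\le C\delta h .
\end{equation}

\paragraph{Step 2 - Candidates}
For $j=(y,i)\in\Lambda\times[M_0]$ and $t\in I_k$, let
\[
w^j_t=\Sel_i^{\delta,M_0}\big((\hat H^y_t(a))_{a\in A_\delta}\big),\qquad v^j_t=\sum_{a\in A_\delta}w^j_t(a)\,a\in A .
\]
Write $\Delta_k^j=\Delta_k(y,v^j)$ and $\ell_k^j=\ell_k(y,v^j)$. Let $\bar\Delta^j_k$ be $\Delta_k^j$ clipped to $[-1,1]^d$, so that $|\bar\Delta_k^j-\Delta_k^j|\le|\Delta_k^j|^3$.

\paragraph{Step 3 - Tables}
For $x\in\Lambda$, $j\in\mathcal J(x)=(x+\mathsf N)\times[M_0]$ and $e\in\mathsf E$, let
\begin{align*}
s_k(x,j,e)&=V_{k+1}(x+e)+(2B+1)\big(|\bar\Delta_k^j-e|_\infty/\eta-1\big)_+,\\
Q_k(x,j)&=\E_k\big[\ell^j_k+\min_{e\in\mathsf E}s_k(x,j,e)\big],\\
V_k(x)&=\min_{j\in\mathcal J(x)}Q_k(x,j).
\end{align*}
Allowing $y\ne x$ here is the shaking of the coefficients. The penalty vanishes at $e=\lfloor\bar\Delta^j_k\rfloor\in\mathsf E$, so
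\begin{equation}\label{eq:mins}
\min V_{k+1}\le\min_es_k(x,j,e)\le V_{k+1}(x+\lfloor\bar\Delta_k^j\rfloor).
\end{equation}
By induction, $|V_k|\le\sup|g|+(n-k)h\sup|L|\le B$. Every step commutes with translation by $\Z^d\subset\Lambda$, so $V_k$ is periodic.

\subsection{Near-Optimality of the Scheme}

\begin{lemma}[Tracking]\label{lem:track}
Let $v\in\cU_1$. Let $Y_k,y_k$ be $\cF_{t_k}$-measurable and $\Lambda$-valued, with $|Y_0|\le C\delta$ and $|y_k-Y_k|\le C\delta$. Suppose that $Y_{k+1}=Y_k+\Delta_k(y_k,v)+\varrho_k$, where $\|\varrho_k\|_{L^2}\le C\delta h$. Then
\[
\Big|\E\Big[\sum_{k<n}\ell_k(y_k,v)+g(Y_n)\Big]-J(u,v)\Big|\le C\delta .
\]
\end{lemma}

\begin{proof}
Let $X=X^{u,v}$. For $t\in I_k$ and $F\in\{f,\sigma,L\}$,
\[
|\hat F(y_k,u_t,v_t)-F(X_t,u_t,v_t)|\le C\big(\delta+|Y_k-X_{t_k}|+|X_t-X_{t_k}|\big).
\]
Also $\E|X_t-X_{t_k}|^2\le Ch$ and $\sum_k\|\varrho_k\|_{L^2}\le C\delta$. It\^o's isometry shows that $a_k=\E|Y_k-X_{t_k}|^2$ satisfies $a_k\le C\delta^2+Ch\sum_{l<k}a_l$. Hence $a_k\le C\delta^2$. The displayed inequality for $L$ and the Lipschitz bound for $g$ now give the claim, since omitting $I_n$ changes the cost by at most $C\sqrt h$.
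\end{proof}

\begin{lemma}[Mollified Inequality]\label{lem:sub}
For $F\in\{\varphi,\psi\}$, $k<n$ and $j=(y,i)\in\Lambda\times[M_0]$,
\[
F_k(y)\le\E_k[\ell_k^j+F_{k+1}(y+\Delta_k^j)]+C\delta h .
\]
\end{lemma}

\begin{proof}
We have $F_k(y)=\int V_k(\lfloor y-z\rfloor)\,\nu(dz)$ for a probability measure $\nu$ on $[-2\delta,2\delta]^d$ that does not depend on $k$. For such $z$, the point $x=\lfloor y-z\rfloor$ satisfies $y-x\in\mathsf N$, so $j\in\mathcal J(x)$. With $e=\lfloor\bar\Delta^j_k\rfloor$, inequality \eqref{eq:mins} gives
\[
V_k(\lfloor y-z\rfloor)\le\E_k\big[\ell^j_k+V_{k+1}(\lfloor y+e-z\rfloor)\big].
\]
Integrating in $z$ gives $F_k(y)\le\E_k[\ell_k^j+F_{k+1}(y+e)]$. Replacing $e$ by $\Delta_k^j$ costs at most $C\delta^{-1}(\eta+h^{3/2})\le C\delta h$.
\end{proof}

Define $\gamma_k(y)=\big(\E_k|\nabla^2\psi_{k+1}(y)-\Gamma^y_k|^2\big)^{1/2}$.

\begin{lemma}[The Hessian Is Predictable on Average]\label{lem:var}
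Let $Y_k$ be $\cF_{t_k}$-measurable and $\Lambda$-valued, with $\E|Y_{k+1}-Y_k|\le C\sqrt h$. Then
\[
h\sum_{k<n}\E\gamma_k(Y_k)\le C\delta.
\]
\end{lemma}

\begin{proof}
Put $\alpha=\sqrt h/\delta$. Apply Lemma~\ref{lem:sub} at $\lfloor z\rfloor$ and use that every $\varphi_k$ is $C/\delta$-Lipschitz. This gives
\[
\varphi_k(z)\le\E_k\varphi_{k+1}(z)+C\alpha\qquad(z\in\R^d).
\]
Fix $z$, and set $\xi_k=B+\varphi_k(Y_k-z)$ and $\xi_k'=B+\varphi_{k+1}(Y_k-z)$. Both lie in $[0,2B]$. We have $\E_k\xi_k'\ge\xi_k-C\alpha$ and $\E|\xi'_k-\xi_{k+1}|\le C\alpha$. Therefore
\[
\E|\xi_k'-\E_k\xi_k'|^2=\E(\xi_k')^2-\E(\E_k\xi_k')^2\le\E\xi_{k+1}^2-\E\xi_k^2+C\alpha .
\]
The sum over $k<n$ is at most $4B^2+Cn\alpha\le Cn\alpha$, uniformly in $z$. Next,
\[
\nabla^2\psi_{k+1}(Y_k)=\int\nabla^2\theta(z)\,\varphi_{k+1}(Y_k-z)\,dz,\qquad\int|\nabla^2\theta|\le C\delta^{-2}.
\]
Cauchy--Schwarz for the measure $|\nabla^2\theta(z)|\,dz$ yields
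\[
\sum_{k<n}\E\gamma_k(Y_k)^2\le C\delta^{-4}n\alpha\le Cn\delta^2.
\]
Cauchy--Schwarz in $k$, with $nh\le T$, finishes the proof.
\end{proof}

\begin{lemma}[Comparison With All Controls]\label{lem:lower}
We have $\min_{x\in\mathsf N}V_0(x)\le J^\star(u)+C\delta$.
\end{lemma}

\begin{proof}
\emph{One-step expansion.} Fix $y\in\Lambda$ and an $A$-valued control $v$, and write $\Delta=\Delta_k(y,v)$. Taylor's formula gives
\[
\big|\psi_{k+1}(y+\Delta)-\psi_{k+1}(y)-\nabla\psi_{k+1}(y)\cdot\Delta-\tfrac12\nabla^2\psi_{k+1}(y):\Delta\Delta^\top\big|\le C\delta^{-3}|\Delta|^3 .
\]
By the tower property and It\^o's isometry,
\[
\E_k[\nabla\psi_{k+1}(y)\cdot\Delta]=\E_k\int_{I_k}(P_t^y\cdot\hat f+Z_t^y:\hat\sigma)\,dt,\qquad
\Big|\E_k\Delta\Delta^\top-\E_k\int_{I_k}\hat\sigma\hat\sigma^\top dt\Big|\le Ch^{3/2}.
\]
Replacing $\nabla^2\psi_{k+1}(y)$ by $\Gamma_k^y$ changes the conditional mean of the quadratic term by at most $\gamma_k(y)(\E_k|\Delta|^4)^{1/2}\le Ch\gamma_k(y)$. Since $\delta^{-3}\sqrt h\le\delta$, we obtain
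\begin{equation}\label{eq:expand}
\Big|\E_k\big[\ell_k(y,v)+\psi_{k+1}(y+\Delta)-\psi_{k+1}(y)\big]-\E_k\int_{I_k}H^y_t(v_t)\,dt\Big|\le Ch(\delta+\gamma_k(y)).
\end{equation}

\emph{The candidates suffice.} Fix a time $t\in I_k$ and a sample point. By Lemma~\ref{lem:sel}, for all but at most $|A_\delta|$ indices $i$,
\[
H_t^y(v_t^{(y,i)})\le\min_{A_\delta}H_t^y+\delta+2\max_{A_\delta}|\hat H_t^y-H_t^y| .
\]
The remaining indices form a fraction at most $\tau=\delta h$ of $[M_0]$. For them, the excess over $\min_{A_\delta}H^y_t$ is at most $C(\delta^{-2}+|Z^y_t|)$, and
\[
\E_k\int_{I_k}(\delta^{-2}+|Z_t^y|)\,dt\le h\delta^{-2}+C\sqrt h/\delta\le C.
\]
With \eqref{eq:Hhat}, this gives
\begin{equation}\label{eq:cand}
\frac1{M_0}\sum_i\E_k\int_{I_k}H_t^y(v_t^{(y,i)})\,dt\le\E_k\int_{I_k}\min_{A_\delta}H^y_t\,dt+C\delta h .
\end{equation}
Now let $v$ be any $A_\delta$-valued control. Average Lemma~\ref{lem:sub} over $i$. Then apply \eqref{eq:expand} to each candidate, use \eqref{eq:cand}, and apply \eqref{eq:expand} to $v$. The result is
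\begin{equation}\label{eq:all}
\psi_k(y)\le\E_k\big[\ell_k(y,v)+\psi_{k+1}(y+\Delta_k(y,v))\big]+Ch(\delta+\gamma_k(y)).
\end{equation}

\emph{Summation.} Let $Y_0=0$ and $Y_{k+1}=\lfloor Y_k+\Delta_k(Y_k,v)\rfloor$. Use \eqref{eq:all} at $y=Y_k$. Rounding costs at most $C\eta/\delta\le C\delta h$ per step. By Lemma~\ref{lem:var},
\[
\psi_0(0)\le\E\Big[\sum_{k<n}\ell_k(Y_k,v)+\psi_n(Y_n)\Big]+C\delta .
\]
Since $|\psi_n-g|\le C\delta$, Lemma~\ref{lem:track} bounds the right side by $J(u,v)+C\delta$. By \eqref{eq:stab}, rounding any control to $A_\delta$ changes its cost by at most $C\delta$. Thus $\psi_0(0)\le J^\star(u)+C\delta$. Finally, $\psi_0(0)$ is an average of values of $V_0$ on $\mathsf N$.
\end{proof}

We now define the forward pass. Its \emph{tables} are the vectors $V_0|_{\mathsf N}$, $Q_k(x,\cdot)$ and $s_k(x,j,\cdot)$. We order $\mathcal J(x)$ by a fixed order of $\mathsf N\times[M_0]$. By periodicity, it suffices to let $x$ range over $\mathsf G=\Lambda\cap[0,1)^d$. Let $N_*$ be the total number of entries of these finitely many tables, and put $M=\lceil N_*/\delta^2\rceil$. For $m\in[M]$, write $\sel=\sel_m^{\tau,M}$ and set
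\[
x_0=\sel V_0|_{\mathsf N},\qquad j_k=\sel Q_k(x_k,\cdot),\qquad e_k=\sel s_k(x_k,j_k,\cdot),\qquad x_{k+1}=x_k+e_k .
\]
Then $x_k$ and $j_k$ are $\cF_{t_k}$-measurable, and $e_k$ is $\cF_{t_{k+1}}$-measurable. Define $\bar v^m\in\cU_1$ to be $v^{j_k}$ on $I_k$ for $k<n$, and $0$ on $I_n$.

\begin{lemma}[The Forward Pass]\label{lem:forward}
For every $m\in[M]$, we have $\Reg(u,\bar v^m)\le C\delta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sel}(a) and non-negativity of the penalty,
\[
\E_k[\ell_k^{j_k}+V_{k+1}(x_{k+1})]\le Q_k(x_k,j_k)+\tau\le V_k(x_k)+2\tau .
\]
Summing and using Lemma~\ref{lem:lower} gives
\[
\E\Big[\sum_{k<n}\ell_k^{j_k}+g(x_n)\Big]\le\min_{\mathsf N}V_0+(2n+1)\tau\le J^\star(u)+C\delta .
\]
By \eqref{eq:mins}, $s_k(x_k,j_k,e_k)<B+\tau\le B+1$. The penalty therefore forces $|e_k-\bar\Delta_k^{j_k}|_\infty<2\eta$, and so
\[
\|e_k-\Delta_k^{j_k}\|_{L^2}\le C(\eta+h^{3/2})\le C\delta h.
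\]
Apply Lemma~\ref{lem:track} to $\bar v^m$, with $Y_k=x_k$ and $y_k$ the first component of $j_k$.
\end{proof}

\subsection{Realization by Neural Operators}\label{a:net}

\begin{lemma}\label{lem:net}
Let $S_\delta=C\delta^{-cD}$. Then $M\le S_\delta$, and $u\mapsto\bar v^1$ is computed on $\cB_1$ by an $S_\delta$-tame gated INO. There are also $S_\delta$-tame INOs $\hat U_m$ with
\[
\frac1M\sum_{m}\|\hat U_m(u)-\bar v^m\|^2\le4T\delta^2\qquad\text{for every }u\in\cB_1 .
\]
All these operators map $\cU_0$ into $\cU_1$.
\end{lemma}

\begin{proof}
We write programs with time cells $I_0,\dots,I_n$. They first clip the input to $[-1,1]^{d_0}$, and their coefficients do not depend on $u$.

\emph{Memory.} Call $\xi\in L^2(\cF_{t_n})$ \emph{stored} if $\xi\mathbf 1_{I_n}$ is an entry of the program. Affine functions, ReLUs and gates of stored variables can be stored. If $z$ is an entry and $k<n$, then
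\[
\mathbf 1_{I_n}\cI(\mathbf 1_{I_k}z)\quad\text{and}\quad\mathbf 1_{I_n}\cW_l(\mathbf 1_{I_k}z)
\]
store $\int_{I_k}z\,dt$ and $\int_{I_k}z\,dW^l$. If $\xi$ is stored, then its martingale $P_t=\E[\xi|\cF_t]$ and the integrands $Z^l$ of this martingale are
\[
P=h^{-1}\mathbf 1_{(0,t_n]}\,\cI^*(\xi\mathbf 1_{I_n})+\xi\mathbf 1_{I_n},\qquad Z^l=h^{-1}\cW_l^*(\xi\mathbf 1_{I_n}).
\]
Moreover,
\[
\mathbf 1_{(t_k,T]}\,\E_k\xi=\mathbf 1_{(t_k,T]}\Big(P-\sum_l\cW_l(\mathbf 1_{(t_k,T]}Z^l)\Big).
\]
Thus, with $O(d)$ entries, $\E_k\xi$ is both stored and available as a process on $I_k$. In particular, every stored $\cF_{t_k}$-measurable variable is available on $I_k$.

\emph{Backward pass.} Suppose that $V_{k+1}(x)$ is stored for all $x\in\mathsf G$. The coordinates of $\nabla\psi_{k+1}(y)$ and $\nabla^2\psi_{k+1}(y)$ are fixed linear combinations of these variables, with coefficients bounded by $C\delta^{-2}$. The rules above produce $P^y$, $Z^y$ and $\Gamma^y_k$. The processes $\hat H^y(a)$, $w^j$, $v^j$ and the integrands of $\Delta_k^j,\ell^j_k$ are pointwise ReLU functions of these and of $u$. Applying the rules again stores $\Delta_k^j$, $\ell_k^j$, $s_k$, $Q_k$ and $V_k$. So the backward pass is computed \emph{exactly}, without gates.

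\emph{Forward pass.} Apply $\Sel_m^{\tau,M}$ to the tables. For $V_0|_{\mathsf N}$, push the resulting vector forward to $\mathsf G$ modulo $\Z^d$ and call it $p_0$. Call the other resulting vectors $\pi_{k,x}$ and $\pi'_{k,x,j}$. For $x'\in\mathsf G$, $a\in A_\delta$ and $t\in I_k$, compute
\begin{align*}
p_{k+1}(x')&=\sum_{x,j,e:\ x+e\in x'+\Z^d}\min\{p_k(x),\pi_{k,x}(j),\pi'_{k,x,j}(e)\},\\
\tilde q_t(a)&=\sum_{x,j}\min\{p_k(x),\pi_{k,x}(j),w_t^j(a)\}.
\end{align*}
The variables $p_k$ and $\pi_{k,x}$ are $\cF_{t_k}$-measurable, so they are available on $I_k$.

Let $\Pi$ act on a non-negative vector by capping its partial sums at $1$, setting the last partial sum to $1$, and taking differences. It is a ReLU map onto the probability simplex that fixes the simplex. Put $q_t^m=\Pi\tilde q_t$ for $t\le t_n$, and let $q^m_t$ be the point mass at $0$ on $I_n$. Set
\[
\hat U_m(u)_t=\sum_{a\in A_\delta}q^m_t(a)\,a\in A .
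\]

At a given sample point, call $m$ \emph{good} if $\Sel_m^{\tau,M}$ returns a unit vector on every table. In that case, induction shows that $p_k$ is the point mass at $x_k$ modulo $\Z^d$. Hence $\hat U_m(u)_t=\bar v^m_t$ for almost all $t$. The tables do not depend on $m$, so Lemma~\ref{lem:sel}(b) leaves at most $N_*\le\delta^2M$ seeds that are not good. As $A$ has diameter at most $2$, the stated estimate follows. Using the gated selector of Lemma~\ref{lem:sel}(c) in the forward pass computes $\bar v^1$ exactly.

\emph{Size.} Each of $n$, $|\mathsf G|$, $|\mathsf N|$, $|\mathsf E|$, $|A_\delta|$, $M_0$ and the sizes of the nets in \eqref{eq:hat} is at most $C\delta^{-cD}$. The program lengths and $N_*$ are at most $C$ times a product of boundedly many of these numbers, where the number of factors is absolute. Hence $M\le C\delta^{-cD}$ as well. Every coefficient is bounded by $C(M+M_0)\delta^{-c}$.
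\end{proof}

\begin{lemma}[A Brownian Seed]\label{lem:seed}
For each compact $\cK\subset\cB_1$, there is an INO from $\cU_0$ to $\cU_1$, of size at most $C\delta^{-cD}$, with regret at most $C\delta$ on $\cK$.
\end{lemma}

\begin{proof}
Lemmas~\ref{lem:forward} and~\ref{lem:net}, together with \eqref{eq:stab}, give
\begin{equation}\label{eq:avg}
\frac1M\sum_m\Reg(u,\hat U_m(u))\le C\delta\qquad(u\in\cB_1).
\end{equation}
Split $\R$ into intervals $O_1,\dots,O_M$, each of standard Gaussian measure $1/M$. Differences of steep ramps at their endpoints give a ReLU map $\lambda$ from $\R$ to the probability simplex. It uses $O(M)$ entries and equals $(\mathbf 1_{O_m})_m$ outside a set of Gaussian measure at most $\delta^2$.

For $t_*\in(0,T)$ let $\zeta=W^1_{t_*}/\sqrt{t_*}$. On $(t_*,T]$ this equals $t_*^{-1/2}\cW_1\mathbf 1_{(0,t_*]}$. Define
\[
\hat U(u)_t=\mathbf 1_{t>t_*}\sum_{a\in A_\delta}\Pi\Big(\sum_m\min\{\lambda_m(\zeta),q^m_t(\cdot)\}\Big)(a)\,a .
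\]
This is an $A$-valued INO of size at most $C\delta^{-cD}$, whatever $t_*$ is. Its output is within $2\sqrt T\delta$ of
\[
\tilde U(u)=\mathbf 1_{(t_*,T]}\sum_m\mathbf 1_{O_m}(\zeta)\,\hat U_m(u).
\]
The events $\{\zeta\in O_m\}$ lie in $\cF_{t_*}$. By locality and pathwise uniqueness,
\[
J(u,\tilde U(u))=\sum_m\E\big[\mathbf 1_{O_m}(\zeta)\,\cC(u,\mathbf 1_{(t_*,T]}\hat U_m(u))\big].
\]
Put $\Xi_m(u)=\cC(u,\hat U_m(u))$. By \eqref{eq:stab},
\[
\Big|J(u,\tilde U(u))-\frac1M\sum_mJ(u,\hat U_m(u))\Big|\le CM\sqrt{t_*}+\sum_m\E\big|\E[\Xi_m(u)|\cF_{t_*}]-\E\,\Xi_m(u)\big| .
\]
As $t_*\downarrow0$, backward martingale convergence and Blumenthal's zero--one law give $\E[\xi|\cF_{t_*}]\to\E\xi$ in $L^1$ for every $\xi\in L^1$. Conditional expectations are contractions, so this convergence is uniform on compact subsets of $L^1$. Each $\Xi_m(\cK)$ is compact, by \eqref{eq:stab} and continuity of $\hat U_m$. For small $t_*$, the right side is therefore at most $\delta$ on all of $\cK$. Now use \eqref{eq:avg}.
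\end{proof}

\subsection{Proof of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Pass to the normalized game of Lemma~\ref{lem:norm}. Turn each operator $\hat U$ for that game into $u\mapsto R\,\hat U(u/R)$. A regret of $C\delta$ in the normalized game becomes a regret of at most $C\rho^2\delta+2\eps$ in the original one. Choose $1/\delta=\lceil C\rho^2/\eps\rceil\le CR^6\eps^{-3}$, so that this is at most $3\eps$.

After replacing $\eps$ by $\eps/3$, part (i) follows from Lemmas~\ref{lem:forward} and~\ref{lem:net}, part (ii) from \eqref{eq:avg}, and part (iii) from Lemma~\ref{lem:seed}. For (iv), take $\hat U=\frac1M\sum_m\hat U_m$. This is an $A$-valued INO, and it is $S$-tame after enlarging $c$ and $C$. Convexity in the original game and (ii) bound its regret by $\eps$. The growth condition then gives the norm estimate.
\end{proof}

\begin{proof}[Joint Proof of Theorem~\ref{thm:all} and Corollary~\ref{cor:Lp}]
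\emph{Truncation.} For $r\ge1$, let $A_r=A\cap\{|a|\le r\}$, and let $J^\star_{1,r}$ be the follower's optimal cost with actions in $A_r$. The radial truncation $v^r$ of $v\in\cU_1$ is $A_r$-valued and converges to $v$. Thus $J_{1,r}^\star\downarrow J_1^\star$ as $r\to\infty$. Each $J^\star_{1,r}$ is continuous by \eqref{eq:stab}.

For $R\ge r$, let $u^R$ be $u$ clipped to $[-R,R]^{d_0}$. Clipping is a ReLU map, so it can be placed in front of any INO. For $A_r$-valued $v$, estimate \eqref{eq:stab} gives
\begin{equation}\label{eq:trunc}
\Reg(u,v)\le\big[J_1(u^R,v)-J^\star_{1,r}(u^R)\big]+\big[J^\star_{1,r}(u)-J_1^\star(u)\big]+C(r+\|u\|)\|u-u^R\| .
\end{equation}

\emph{(a) implies (b).} By Dini's theorem, choose $r$ so that the second term is at most $\eps/3$ on $\cK$. Since $\|u-u^R\|\downarrow0$, Dini's theorem then gives $R$ for which the third term is at most $\eps/3$ on $\cK$. For the first term, apply Theorem~\ref{thm:poly}(iii) with action set $A_r$ and the compact set $\{u^R:u\in\cK\}$.

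\emph{Attentional operators.} Let $A=\R^{d_1}$, and let $\hat U$ be the INO just obtained. Write $\mathsf P_k$ for the projection onto the first $k$ basis elements, in either space. The map $\hat U$ is Lipschitz, and $\cK$ and $\hat U(\cK)$ are compact. Hence $\mathsf P_k\hat U\mathsf P_k\to\hat U$ uniformly on $\cK$. In coordinates, $\mathsf P_k\hat U\mathsf P_k$ is a continuous map of $\R^k$, which ReLU perceptrons approximate uniformly on compact sets. This yields attentional neural operators, with $N=1$, that converge to $\hat U$ uniformly on $\cK$; compare \cite[Theorem 12]{AEKY}. By \eqref{eq:stab}, their regret on $\cK$ is eventually at most $2\eps$.

\emph{(b) implies (a).} For either architecture, (b) makes $J_1^\star$ a uniform limit on $\cK$ of the continuous functions $u\mapsto J_1(u,\hat U(u))$.

\emph{Sufficient conditions.} Finiteness is clear in all three cases. For globally Lipschitz costs, the maps $J_1(\cdot,v)$ share one Lipschitz constant, so $J_1^\star$ is Lipschitz. In the other two cases, let $u$ range over a bounded set. The controls with $J_1(u,v)\le J_1(u,0)$ then stay bounded in norm, and \eqref{eq:stab} shows that $J_1^\star$ is Lipschitz on that set.

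\emph{The corollary.} The moment bounds give $\|v-v^r\|^2\le\mu r^{2-p}$ along the minimizing sequences, and $\|u-u^R\|^2\le\mu R^{2-p}$. The last two terms of \eqref{eq:trunc} are therefore at most $C'r^{1-p/2}$ and $C'rR^{1-p/2}$. Choose first $r$ and then $R\ge r$, both at most $C'\eps^{-c_p}$, so that each term is at most $\eps/3$. Theorem~\ref{thm:poly} with action set $A_r$ gives (i)--(iii). Part (iv) follows from (ii) by averaging, as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
The follower costs $J_1+\eps J_0$ and $J_1-\eps J_0$ satisfy Assumption~\ref{ass} with constant $2K$. Apply Theorem~\ref{thm:poly}(iii) to them with accuracy $\eps^2$, obtaining $\hat U^-$ and $\hat U^+$ respectively. Since $|J_0|\le CR^2$ on $\cB_R\times\cU_1$, both operators have regret at most $\eps'=CR^2\eps$ for $J_1$. This gives the two bounds that involve $\eps'$.

If $u\in\cK$ and $\Reg(u,w)\le\eps^2$, then
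\[
J_1(u,\hat U^\mp(u))\pm\eps J_0(u,\hat U^\mp(u))\le J_1(u,w)\pm\eps J_0(u,w)+\eps^2\le J_1(u,\hat U^\mp(u))\pm\eps J_0(u,w)+2\eps^2 .
\]
Hence $J_0(u,\hat U^-(u))\le J_0(u,w)+2\eps$ and $J_0(u,\hat U^+(u))\ge J_0(u,w)-2\eps$. Optimizing over $w$ and then over $u$ gives the other two bounds.
\end{proof}

\end{document}
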